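# An Exponential Separation between Wrappers and Multiple Kernel Learning for Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of $m$ out of $d$ features for a linear support vector machine (SVM), where $2\le m\le d/2$. The multiple kernel learning (MKL) relaxation of this problem is exact when the squared scores of the best features exceed all others by a factor $\Gamma>1$. We ask how many SVM trainings such data require from a wrapper, meaning a method that sees only objective values and feature scores. We let the wrapper give each feature a kernel weight that is zero or lies in $[1/R,1]$.

For the hinge loss and $\Gamma\ge4$, we determine the worst-case number of trainings up to a constant in the exponent and a polynomial factor. It is the cost of exhaustive search over $d/(\Gamma R)$ features. Methods that train only on feature subsets can therefore need exponentially many trainings where one convex program finds the optimum.

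For the squared hinge loss, let $\rho$ be the largest squared feature norm relative to the smoothing parameter. For large $\rho$, finite-precision answers and a range of large $m$ and $d$, we prove a transition at $\Gamma\asymp\rho$. Above it, $3d$ trainings find the optimum. Below it, no wrapper with $e^{o(m)}$ trainings guarantees a ratio substantially better than forward selection, which is monotonic.

## 1. Introduction

Many feature selection methods train a classifier on a sequence of feature subsets and keep the best subset found (Kohavi & John, 1997). Forward selection and recursive feature elimination (Guyon et al., 2002) produce nested subsets. Floating search (Pudil et al., 1994) and outer approximation (Bertsimas et al., 2021) can revise earlier decisions.

Xu et al. (2009) call the first kind of method *monotonic* and argue that this property is a handicap. They assign one kernel to each feature and relax the binary kernel weights to $[0,1]$, which gives an MKL problem that depends on $m$. Later work gives conditions under which such relaxations are exact (Pilanci et al., 2015) and ways to round them otherwise (Xie & Deng, 2020).

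This approach makes two changes at once: it gives up monotonicity, and it trains with fractional weights. Could a sufficiently clever non-monotonic search over subsets do equally well?

Known lower bounds do not answer this question. Cover and Van Campenhout (1977) show that black-box feature selection can require exhaustive search. Hijazi et al. (2014) give an exponential example for outer approximation, and Basu et al. (2025) prove exponential bounds for convex integer optimization with first-order queries. None of these results assumes an exact continuous relaxation. The closest positive result we know is that of Liu et al. (2014), whose forward-backward method is exact when, in our notation, $\Gamma$ is at least of order $(1+\rho)^2$.

In this paper, we show that fractional weights are essential, and we determine how small they must be.

- **Hinge loss.** Let $\Gamma\ge4$, $2\le m\le d/2$, $n=d/(\Gamma R)$ and $k_0=\min(m,n)$. The logarithm of the worst-case number of trainings is $\Theta(k_0\ln(en/k_0))$, up to an additive $O(\log d)$. The lower bound applies to adaptive randomized wrappers, even if they know the class means and covariances. A randomized form of recursive elimination attains it.
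- **Squared hinge loss.** Let $\rho$ and then $m$ be large, with $d$ between a constant multiple of $\rho m$ and $m^{3/2}$. At any fixed positive precision, and even for some $\Gamma$ proportional to $\rho$, wrappers on subsets need exponentially many trainings to guarantee a ratio below $(1-\varepsilon)\rho$. Forward selection has ratio about $\rho+2$, and $\Gamma\ge400(1+\rho)$ makes exact selection easy.

These are worst-case results about methods that access the data through training. They do not cover methods that inspect individual examples, such as the $L_1$-SVM or cross-validation.

Section 2 defines the model and proves the first result. Section 3 treats the squared hinge loss, and Section 4 concludes.

## 2. Feature Selection by Repeated Training

Let $z_1,\dots,z_N\in\mathbb R^d$ be examples with labels $y_j=\pm1$, and let $\mathbf x_i\in\mathbb R^N$ hold the values of feature $i$. We write $\mathbf 1_S$ for the indicator of $S$ and $\mathbf 1$ for the all-ones vector. The criterion of Xu et al. (2009) at kernel weights $p\in[0,1]^d$ is

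$$\omega(p)=\max_{0\le\alpha\le C,\ \alpha^\top y=0}\ 2\alpha^\top\mathbf 1-\tau\|\alpha\|^2-\sum_ip_ia_i^2,\qquad a_i=\mathbf x_i^\top(\alpha\circ y).\tag{1}$$

We assume $C<\infty$ or $\tau>0$. The vector $a$ of any maximizer is a *score vector* for $p$. The task is to minimize $\omega(S)=\omega(\mathbf 1_S)$ over $|S|=m$. The MKL relaxation minimizes $\omega(p)$ over $p\in[0,1]^d$ with $\sum_ip_i=m$.

By SVM duality,

$$\omega(p)=\min_w\ L(w)+\sum_i\frac{w_i^2}{p_i},\qquad L(w)=\min_b\sum_j\phi\big(1-y_j(z_j^\top w+b)\big),\tag{2}$$

where $w_i=0$ if $p_i=0$, and $\phi(\xi)=\max_{0\le\alpha\le C}(2\alpha\xi-\tau\alpha^2)$. The case $\tau=0$ is the hinge loss $2C\xi_+$. The case $C=\infty$ is the squared hinge loss $\xi_+^2/\tau$. The minimizer is $w=p\circ a$, and

$$L(w')\ge L(w)-2a^\top(w'-w)\quad\text{for all }w'.\tag{3}$$

**Definition (gap).** A data set has *gap* $\Gamma>1$ if some set $S^*$ of size $m$ has a score vector $a^*$ such that $\lambda=\min_{i\in S^*}|a_i^*|>0$ and $(a_i^*)^2\le\lambda^2/\Gamma$ for $i\notin S^*$. We write $\omega^*=\omega(S^*)$ and $w^*=\mathbf 1_{S^*}\circ a^*$.

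This is a quantitative form of the exactness condition of Pilanci et al. (2015). Inserting the corresponding $\alpha$ into (1) shows that every feasible point of the relaxation satisfies

$$\omega(p)\ge\omega^*+\lambda^2(1-1/\Gamma)\sum_{i\in S^*}(1-p_i).$$

Hence $\mathbf 1_{S^*}$ is the unique solution of the relaxation, and $S^*$ is the unique best subset.

**Definition (wrapper).** An *$R$-wrapper* is an adaptive, possibly randomized algorithm that knows $d,m,\Gamma,R$ and accesses the data through *trainings*. A training takes $p\in(\{0\}\cup[1/R,1])^d$ and returns $\omega(p)$ and a score vector. The wrapper must work whichever valid score vector is returned. Computation between trainings is free.

Only the scores of features with $p_i=0$ can be non-unique, and only when $\tau=0$. The case $R=1$ includes ranking by SVM weights, recursive elimination, forward and floating search, and outer approximation at binary points, when these are run on criterion (1).

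Throughout, $2\le m\le d/2$. Put

$$n=\frac d{\Gamma R},\qquad E(n)=\int_0^n\min\Big(1,\frac mx\Big)dx=\begin{cases}n,&n\le m,\\ m\ln(en/m),&n>m.\end{cases}$$

For $n\ge1$, $E(n)$ is within a constant factor of the logarithm of the number of subsets of at most $m$ out of $\lceil n\rceil$ features.

### 2.1. Randomized Elimination

Algorithm 1 uses an estimate $\hat\lambda$ of $\lambda$. Let $p_{\min}$ be the smallest power of $4/5$ that is at least $1/R$.

> **Algorithm 1** Randomized elimination with kernel weights
>
> Start with all features in $S$. While $r=|S|-m>0$:
> 1. Set $p=\mathbf 1_S$ and train.
> 2. While some $i\in S$ allows one of the following moves, make that move and retrain.
>    - If $|a_i|>3\hat\lambda/4$ and $p_i<1$, multiply $p_i$ by $5/4$.
>    - If $|a_i|<\hat\lambda/2$ and $p_i>p_{\min}$, multiply $p_i$ by $4/5$.
> 3. Delete a uniformly random feature among the $r$ features of $S$ with the smallest $|a_i|$.

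**Lemma 1.** *Step 2 makes at most $24dR$ moves. Suppose that $\Gamma\ge4$, $S^*\subseteq S$ and $\lambda\le\hat\lambda\le16\lambda/15$. Then at most $8r/(\Gamma R)$ of the $r$ candidates in Step 3 belong to $S^*$.*

*Proof.* Let $\mu=3\hat\lambda^2/8$ and $\Phi(p)=\omega(p)+\mu\sum_ip_i$. Keeping $w$ fixed in (2) shows that a move from $p_i$ to $p_i'$ changes $\Phi$ by at most

$$(p_i'-p_i)\Big(\mu-a_i^2\frac{p_i}{p_i'}\Big)\le-\frac{|p_i'-p_i|\,\hat\lambda^2}{16}\le-\frac{\hat\lambda^2}{64R}.$$

Initially $\Phi\le\omega(S)+\mu d$, and always $\Phi\ge\omega(S)$. This bounds the number of moves.

Now normalize $\lambda=1$. Adding (3) at $w$ and at $w^*$ gives

$$\sum_{i\in S}(a_i-a_i^*)(p_ia_i-w_i^*)\le0.\tag{4}$$

At the end of Step 2, let $\hat S=\{i\in S:|a_i|>3\hat\lambda/4\}$. Then $p_i=1$ on $\hat S$. We bound the terms of (4) in four cases.

- For $i\in S^*\cap\hat S$, the term is a square.
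- For $i\in S^*\setminus\hat S$, we have $|a_i|\le4/5$, so the term is at least $1/25$.
- For $i\in\hat S\setminus S^*$, we have $|a_i^*|\le1/2$, so the term is at least $3/16$.
- Any other term is at least $p_i|a_i|(|a_i|-\Gamma^{-1/2})$. This is negative only if $p_i=p_{\min}$, and it is then at least $-p_{\min}/(4\Gamma)\ge-5/(16\Gamma R)$.

There are at most $r$ terms of the last kind, so $|\hat S\,\triangle\,S^*|\le8r/(\Gamma R)$. The set of the $m$ highest-scoring features of $S$ contains $\hat S$ or is contained in it. It therefore misses at most $|\hat S\,\triangle\,S^*|$ features of $S^*$. ∎

**Theorem 2.** *For any loss in (2), any $R\ge1$ and any $\Gamma\ge4$, there is an $R$-wrapper that finds $S^*$ on every data set with gap $\Gamma$, with probability at least $2/3$, using $O(d^3\log d)\,e^{16E(n)}$ trainings.*

*Proof.* If $\Gamma R<16$, use exhaustive search. It takes $\binom dm\le e^{E(d)}\le e^{16E(n)}$ trainings, by concavity of $E$.

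Otherwise, suppose first that $\hat\lambda$ is as in Lemma 1. Given that $S^*$ has survived so far, the next deletion hits it with probability at most $\min(m/r,8n/d)\le1/2$. We multiply survival probabilities, as in the contraction algorithm of Karger (1993). A run returns $S^*$ with probability at least

$$\exp\Big(-16\sum_{r=1}^d\min(m/r,\,n/d)\Big)\ge e^{-16E(n)}.$$

Make $\lceil2e^{16E(n)}\rceil$ runs and keep the output with the smallest $\omega$. If $R>3d$, run the algorithm with $R=3d$, for which Lemma 1 excludes any error. Each run thus takes $O(d^3)$ trainings.

It remains to find $\hat\lambda$. Train once on all features, and let $\nu$ be the $m$-th largest $|a_i|$. With $\lambda=1$, (4) gives

$$\sum_{i\in S^*}(a_i-w_i^*)^2\le\sum_{i\notin S^*}\big(|a_i|/2-a_i^2\big),$$

and each term on the right is at most $1/16$. Hence $|a_i|\le1+\sqrt d/4$ outside $S^*$ and at a feature with $|w_i^*|=1$. It follows that $\nu\le2d$.

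Suppose $\nu<1/(2d)$. At most $m-1$ scores exceed $\nu$ in absolute value. So some number $j\ge1$ of features of $S^*$ do not exceed it, and at most $j-1$ other features do. The display gives $9j/16\le(j-1)/16+1/4$, which is false.

Thus $\lambda\in[\nu/(2d),2d\nu]$. Trying the $O(\log d)$ points of a geometric grid of ratio $16/15$ finds a suitable $\hat\lambda$. ∎

### 2.2. A Matching Lower Bound

We hide a random set from the oracle, in the manner of Nemhauser and Wolsey (1978). The difficulty is to do this with an actual SVM on few examples, while the hidden set remains the unique solution of the relaxation.

**Theorem 3.** *Let $\tau=0$, $0<C<\infty$, $R\ge1$ and $\Gamma\ge4$. An $R$-wrapper that makes at most $Q$ trainings and finds $S^*$ with probability at least $2/3$ on every data set with gap $\Gamma$ satisfies*

$$Q+1\ge\tfrac23\,e^{E(n)/550}.$$

*For $n\ge55$, this holds already on a family of data sets with at most $4d+5$ examples and the following properties.*

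1. *Every $m$-subset other than $S^*$ has objective $\omega(\emptyset)$, and $\omega(\emptyset)/\omega^*$ can be made arbitrarily large.*
2. *All members of the family have the same class means and class covariances, and all features have the same mean and variance.*

*Proof.* The bound is trivial for $n<55$. Otherwise set

$$k=\lfloor\min(m/2,n/55)\rfloor,\quad q=m-k,\quad\eta=k/q\le1,\quad B=3k\sqrt\Gamma,\quad s_0=\lceil9\Gamma Rk\rceil.$$

Split the features into a set $G$ of size $q$ and its complement $V$. Then $|V|\ge d/2>s_0$. The hidden set is a $k$-subset $T\subset V$.

Multiplying all examples by $\kappa$ and dividing $C$ by $\kappa^2$ only rescales the answers. We may therefore take $C$ to be any number at least $2Rm$.

*The data.* Define

$$w^T=(1+\eta)\mathbf 1_G+\mathbf 1_T,\qquad\mathcal D=\Big\{\mathbf 1_G+v:\ \operatorname{supp}v\subseteq V,\ 0\le v_i\le\frac B{s_0},\ \sum_iv_i=B\Big\}.$$

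Call $w^T$ and the points of $\mathcal D$ *generators*, and let $\mathcal K$ be the convex cone they generate. Let $u(w)$ be the average of $w$ on $G$. Define linear forms $f_1,f_2$ by

$$u=(1+\eta)f_1+f_2,\qquad\sum_{i\in V}w_i=kf_1+Bf_2.$$

The form $f=f_1+f_2$ does not depend on $T$ and equals $1$ on all generators. The cone $\mathcal K$ is described by

$$f_1,f_2\ge0,\qquad w_i\ge u\ \ (i\in G),\qquad0\le w_i-f_1\mathbf 1_T(i)\le f_2B/s_0\ \ (i\in V).$$

Write these inequalities, at most $2d+2$ in number, as $Aw\ge0$. The data consist of the negative example $-2f$, the positive example $0$, and a positive example $\Lambda A_j$ for each row of $A$, where $\Lambda$ is large.

*Certificates.* Suppose that $w=p\circ a\in\mathcal K$ and $1\le\beta\le2C$ satisfy

$$a^\top w'\ge\beta\ \text{ for all generators }w',\qquad a^\top w=\beta f(w).\tag{5}$$

Suppose also that either $f(w)=1$, or $w=0$ and $\beta=2C$. We claim that $a$ is a score vector for $p$.

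By Farkas' lemma, $a=\beta f+A^\top\pi$ with $\pi\ge0$, and (5) gives $\pi^\top Aw=0$. Take $b=1$. Assign multiplier $\beta/2$ to the negative example, $\pi_j/\Lambda$ to $\Lambda A_j$, and $\beta/2-\sum_j\pi_j/\Lambda$ to the zero example. For large $\Lambda$ these satisfy the KKT conditions of (1) and (2).

The vectors $a$ used below are bounded uniformly in $p$ and $T$. So are the vectors $\pi$, if we choose basic solutions. One $\Lambda$ therefore works in all three cases below.

*(a) The optimum.* Let $p=\mathbf 1_{G\cup T}$, $w=w^T$ and $\beta=\|w^T\|^2\le4m$. Let $a=w^T$ on $G\cup T$, and $a_i=\Gamma^{-1/2}$ elsewhere. For $w'\in\mathcal D$,

$$a^\top w'\ge q(1+\eta)+3k\ge q(1+\eta)^2+k=\beta.$$

So (5) holds, and the data have gap $\Gamma$ with $S^*=G\cup T$.

*(b) Large supports.* Let $\operatorname{supp}p$ contain $G$ and at least $s_0$ features of $V$. Let $w=\mathbf 1_G+v$ minimize $\sum_iw_i^2/p_i$ over the points of $\mathcal D$ supported in $\operatorname{supp}p$, and let $\beta$ be the minimum. Put $a_i=w_i/p_i$ on the support. Give all other features the largest of these scores on $V$.

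By optimality, every $i\in V$ with $v_i<B/s_0$ has this largest score. Hence $w$ minimizes $a^\top w'$ over all of $\mathcal D$. Moreover $\sum_iv_i^2/p_i\le RB^2/s_0\le k$, so

$$a^\top w^T\ge(1+\eta)\sum_{i\in G}\frac1{p_i}\ge\sum_{i\in G}\frac1{p_i}+k\ge\beta.$$

Since $1\le\beta\le Rm$, this is a certificate. The answer does not depend on $T$.

*(c) Small supports.* Suppose that $\operatorname{supp}p$ misses a feature of $G$, or that it has fewer than $s_0$ features of $V$ and does not contain $T$. Every generator then has mass at least $m_0=\min(1,B/s_0)$ outside the support. Take $w=0$, $\beta=2C$, $a_i=0$ on the support, and $a_i=2C/m_0$ elsewhere. This is a certificate, and $\omega(p)=4C$. The answer again does not depend on $T$.

Every $m$-subset other than $S^*$ falls under (c), which proves property 1.

*Moments.* Let $s$ and $\Sigma$ be the sums of $z$ and of $zz^\top$ over the examples so far. Add the positive examples $\Lambda'\mathbf 1-s$ and $\Lambda'\mathbf 1\pm r_l$ for $l=1,\dots,d$, where

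$$2\sum_lr_lr_l^\top=c\Lambda'I-\Sigma-ss^\top+\Lambda'(\mathbf 1s^\top+s\mathbf 1^\top).$$

For a large constant $c$, the right side is positive semidefinite for all $T$ and all $\Lambda'\ge1$. Since $r_l=O(\sqrt{\Lambda'})$, the new examples have nonnegative entries for large $\Lambda'$. As $w\ge0$ in all three cases, the certificates remain valid with zero multipliers on these examples.

The two sums are now $(2d+1)\Lambda'\mathbf 1$ and $c\Lambda'I+(2d+1)\Lambda'^2\mathbf 1\mathbf 1^\top$. The negative class does not depend on $T$, so property 2 follows.

*Counting.* Choose $T$ uniformly and fix the wrapper's random bits. Simulate the wrapper, answering as in (b) when that case applies and as in (c) otherwise. This gives at most $Q$ supports and one output, all independent of $T$.

The real run coincides with the simulation and fails, unless $T$ lies inside one of these sets that has fewer than $s_0$ features of $V$. The success probability is therefore at most

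$$(Q+1)(s_0/|V|)^k\le(Q+1)(20k/n)^k.$$

With $k_0=\min(m,n)$, we have $k_0/110\le k\le k_0$ and $n/(20k)>e$. Thus $\ln(en/k_0)\le5\ln(n/(20k))$, and $k\ln(n/(20k))\ge E(n)/550$. ∎

**Corollary 4.** *For the hinge loss and $\Gamma\ge4$, the least worst-case number $Q$ of trainings satisfies*

$$\frac{E(n)}{550}-O(1)\le\ln(Q+1)\le16E(n)+O(\log d).$$

*For $R=1$ and fixed $\Gamma$, it follows that $Q+1\ge\frac23\binom dm^{c}$ for some $c=c(\Gamma)>0$. If $m/\log d\to\infty$, polynomially many trainings suffice if and only if $\Gamma R=\Omega(d/\log d)$.*

*Proof.* Combine Theorems 2 and 3 with $E(d/\Gamma)\ge E(d)/\Gamma\ge\Gamma^{-1}\ln\binom dm$ and $\min(m,n)\le E(n)\le n$. ∎

**Remark** By property 2, the lower bound is unchanged if the wrapper is also given the Fisher scores, the least-squares lasso path, or any other function of the first two class moments.

## 3. Wrappers for the Squared Hinge Loss

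We now take $\tau>0$ and $R=1$, and assume $\|\mathbf x_i\|^2/\tau\le\rho$ for all $i$. For standardized features one can take $\rho=N/\tau$. Score vectors are now unique, and

$$L(w+t\mathbf 1_{\{i\}})\le L(w)-2ta_i+\rho t^2.\tag{6}$$

A training has *precision* $\eta$ if it may return any value within $\eta\lambda^2$ of $\omega(S)$ and any scores within $\eta\lambda$ of the true ones.

### 3.1. Two Efficient Wrappers

A *forward step* adds the unselected feature with the largest reported absolute score and retrains. Algorithm 2 is a form of oscillating search (Somol & Pudil, 2000).

> **Algorithm 2** Oscillating search with halving amplitude
>
> Train on all features. Let $t_0$ be the largest power of two that is at most $d$. For $t=t_0,t_0/2,\dots,1$:
> 1. Keep the $m$ selected features with the largest absolute scores, and retrain.
> 2. Make $t$ forward steps, or as many as are possible.
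>
> Return the $m$ selected features with the largest absolute scores.

**Theorem 5.** *Let the data have gap $\Gamma>1$, let $0\le\eta\le1/200$, and put $\rho'=(1+\rho)/(1-4\eta)^2$.*

1. *If $C=\infty$, then $m$ forward steps from the empty set give $\omega(S)\le(1+\rho')\omega^*$.*
2. *If $\Gamma\ge400(1+\rho)$, then Algorithm 2 returns $S^*$ after at most $3d$ trainings.*

The proof uses the greedy recursions of Nemhauser et al. (1978) and Shalev-Shwartz et al. (2010).

*Proof.* Normalize $\lambda=1$. For a set $S$, let $\Delta=\omega(S)-\omega^*$ and $\bar a=\max_{i\notin S}|a_i|$. Applying (3) at $w^*$ and at $w$ gives

$$\|w-w^*\|^2-2\sum_{i\in S\setminus S^*}a_i^*w_i\ \le\ \Delta\ \le\sum_{i\in S^*\setminus S}\big(2\bar a|w_i^*|-w_i^{*2}\big).\tag{7}$$

If $\Delta>0$, then $\bar a>1/2$. A forward step therefore picks a feature with $|a_i|\ge(1-4\eta)\bar a$. By (6), it lowers $\omega$ by at least $\bar a^2/\rho'$.

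*Part 1.* The feasible set of (1) is a cone. At the maximizer for $S$, both $\alpha^\top\mathbf 1$ and the quadratic form thus equal $\omega=\omega(S)$. Inserting the best multiple of this $\alpha$ into (1) for $S^*$ gives $\omega^*\ge\omega^2/(\omega+m\bar a^2)$, that is,

$$1/\omega^*-1/\omega\le m\bar a^2/\omega^2.$$

While $\Delta>0$, each step raises $1/\omega$ by at least $\bar a^2/(\rho'\omega^2)$. After $m$ steps, $\omega^*/\omega\ge1-e^{-1/\rho'}\ge1/(1+\rho')$.

*Part 2.* Let $S'$ be the result of pruning $S$ to $m$ features. Put $B=\sum_{i\in S^*\setminus S'}w_i^{*2}$ and $\gamma=\Gamma^{-1/2}\le1/20$. Pair each $i\in S^*\setminus S'$ with a distinct $j\in S'\setminus S^*$. Then $|w_i|\le|w_j|+2\eta$, so

$$0.94\,|w_i^*|\le|w_i^*-w_i|+(|w_j|-\gamma).$$

Square, sum over the pairs, and use the left side of (7). This gives

$$B\le2.3\,\big(\Delta+|S\setminus S^*|/\Gamma\big).\tag{8}$$

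During the forward steps from $S'$, the right side of (7) gives $\Delta\le2\bar aB$. While $\Delta$ is positive, each step therefore raises $1/\Delta$ by at least $1/(4\rho'B^2)$. After Step 2 we have $\Delta\le4.2(1+\rho)B^2/t$ and $|S\setminus S^*|\le B+t$.

If $B\le t/(40(1+\rho))$, then by (8) the next pruning has $B\le t/(80(1+\rho))$. The hypothesis holds for $t_0$, because the first pruning has $B\le2.3d/\Gamma$. By induction the final $B$ is less than $1$, so the output is $S^*$. The number of trainings is at most $1+\sum_t(t+1)\le3d$. ∎

### 3.2. Neither Guarantee Can Be Substantially Improved

**Theorem 6.** *For every $\varepsilon>0$ there are $c,K>0$ with the following property. Let $\tau>0$, $C=\infty$, $\rho\ge K$, $m\ge m_0(\varepsilon,\rho)$, $K\rho m\le d\le m^{3/2}$ and $0<\eta<1$. Consider a $1$-wrapper that makes at most*

$$\big(2d/(K\rho m)\big)^{cm}$$

*trainings of precision $\eta$. There are a data set with gap $c\rho$ and $\max_i\|\mathbf x_i\|^2/\tau\le\rho$, and valid answers, on which its output $S$ satisfies*

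$$\omega(S)\ge(1-\varepsilon)\rho\,\omega^*$$

*with probability at least $2/3$. For fixed $\varepsilon$ and $\rho$, the number of examples is polynomial in $d$ and $1/\eta$.*

The construction penalizes weight vectors that are concentrated on few features. The bias can cancel this penalty on a hidden set $T$. It does so only when a small training set already contains a constant fraction of $T$.

*Proof.* We take $\varepsilon$ small and prove the ratio $(1-O(\varepsilon))\rho$, with absolute implied constants. The constant $K$ is large in terms of $\varepsilon$. Steps 1–5 analyze an idealized objective, and Step 6 realizes it by examples.

*Step 1: the objective.* Let $q=\lceil\varepsilon m\rceil$ and $k=m-2q$. Split the features into sets $U$ and $H$ of size $q$ and the remainder $V$. Hide a $k$-subset $T\subset V$. Put

$$\rho_0=\rho-1,\quad M=\rho_0/\varepsilon,\quad\sigma=\lfloor\varepsilon^2\rho_0/4\rfloor,\quad s_0=\sigma k,\quad g=3/\sqrt{\varepsilon\sigma}.$$

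Then $|V|\ge s_0\ge m$. Let $u$ and $h$ be the averages of $w$ on $U$ and on $H$, and let

$$v=\frac1k\sum_{i\in V}w_i,\qquad v_T=\frac1k\sum_{i\in T}w_i,\qquad t=\frac{v-(1-\varepsilon)h-\varepsilon u}{\sigma}.$$

The ideal problem for $S$ is to minimize, over $w$ supported in $S$ and $\theta\ge0$,

$$\begin{aligned}F_T(w,\theta)={}&\|w\|^2+\rho_0\sum_{i\in V}\big(w_i-t-\theta\mathbf 1_T(i)\big)_+^2+kM(h-v)_+^2+\frac k\varepsilon(c_1h-u-gv)_+^2\\&+\frac k\varepsilon(2u-c_2h-v_T)_+^2+kM(c_3+c_4\theta-h)_+^2.\end{aligned}\tag{9}$$

Its scores are $-\frac12\nabla_w(F_T-\|w\|^2)$ at the minimizer. To fix the constants, let $\gamma,I,J$ solve

$$\gamma=\varepsilon/\sigma+gI,\qquad J=1+\varepsilon-\gamma,\qquad I=2J+q/k+\varepsilon^2/\sigma,$$

and set

$$c_1=1+g+\varepsilon I,\qquad c_2=1-\varepsilon J,\qquad Z=q/k+\varepsilon(1-\varepsilon)/\sigma+c_1I-c_2J,$$

$$\theta^*=1-\varepsilon/\rho_0,\qquad c_4=\varepsilon/Z,\qquad c_3=1+Z/M-c_4\theta^*.$$

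For $\rho\ge K$, we have $I=2+O(\varepsilon)$ and $\gamma^2=O(1/(\varepsilon^3\rho))$, and $J,Z,c_1,c_2,c_3$ are all $1+O(\varepsilon)$. In particular $c_1\le2$, $c_2\ge1/2$ and $c_4\ge\varepsilon/2$.

*Step 2: the optimum.* Let $S^*=U\cup H\cup T$. At $(\mathbf 1_{S^*},\theta^*)$ we have $u=h=v=v_T=1$ and $t=0$. The positive parts in the sum in (9) equal $\varepsilon/\rho_0$ on $T$ and zero elsewhere. The remaining four equal $0$, $\varepsilon I$, $\varepsilon J$ and $Z/M$.

Differentiating gives $\partial_\theta F_T=2k(Zc_4-\varepsilon)=0$, and the following scores.

| Features | Score |
|---|---|
| $V\setminus T$ | $\varepsilon/\sigma+gI=\gamma$ |
| $T$ | $\gamma-\varepsilon+J=1$ |
| $U$ | $(k/q)(I-2J-\varepsilon^2/\sigma)=1$ |
| $H$ | $(k/q)(Z-c_1I+c_2J-\varepsilon(1-\varepsilon)/\sigma)=1$ |

The scores equal the weights on $S^*$, so this point solves the ideal problem for $S^*$. Its value is $(1+O(\varepsilon))k$, and its gap is $1/\gamma^2$.

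*Step 3: a solution that ignores $T$.* Let $\Psi(w)$ be the first line of (9) at $\theta=0$, and put

$$F_0(w)=\Psi(w)+kM(c_3-h)_+^2.$$

Neither function depends on $T$, and $\Psi$ is positively homogeneous of degree two. Fix $S$, let $w$ minimize $F_0$ on $S$, and put $s=|S\cap V|$. By convexity, $(w,0)$ solves the ideal problem, with value and scores independent of $T$, provided that

$$2u-c_2h-v_T\le0\qquad\text{and}\qquad\partial_\theta F_T(w,0)\ge0.\tag{10}$$

If $h\le0$, then $w=0$ and (10) holds. Otherwise, optimality under scaling of $w$ gives $kM(c_3-h)_+=\Psi/h$. The second condition becomes

$$\rho_0\sum_{i\in T}(w_i-t)_+\le c_4\Psi/h.\tag{11}$$

Also $\partial_i\Psi=0$ for $i\in S\cap(U\cup V)$. These equations, the first condition in (10), and (11) are homogeneous. We may thus rescale to $h=1$.

We prove the first condition by showing that $w\ge0$ on $V$ and $u\le1/4$. By symmetry and uniqueness, $w$ has a common value $\nu$ on $S\cap V$. Put

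$$A=\frac{\rho_0}{s_0}\sum_{i\in V}(w_i-t)_+,\qquad I'=\frac{(c_1-u-gv)_+}\varepsilon.$$

Stationarity on $S\cap V$ and on $S\cap U$ reads

$$\nu+\rho_0(\nu-t)_+=A+gI'+M(1-v)_+,\qquad w_i=\frac kq(I'-\varepsilon A).\tag{12}$$

If $\nu<0$, then all $|V|\ge s_0$ summands in $A$ are at least $(\nu-t)_+$. Thus $A\ge\rho_0(\nu-t)_+$, which contradicts (12). So $w\ge0$ on $V$.

Suppose $u>1/4$. Then (12) and $q\ge\varepsilon k$ give $I'>\varepsilon A+\varepsilon/4$. By the definition of $I'$, we also have $I'\le2/\varepsilon$ and $gv<2$. There are two cases.

- If $s\le s_0$, sum over $s_0$ features of $V$ that include $S\cap V$. This gives $A\ge(\rho_0/s_0)(kv-s_0t)\ge\rho_0/(2\sigma)\ge2/\varepsilon^2$, contradicting $I'\le2/\varepsilon$.
- If $s>s_0$, then $A\ge\rho_0(\nu-t)_+$, so $\nu\ge gI'>g\varepsilon/4$. Hence $gv>g^2\sigma\varepsilon/4=9/4$, contradicting $gv<2$.

*Step 4: small supports are expensive.* Take any $w$ with $h=1$ and at most $s'$ nonzero entries on $V$, where $k\le s'\le s_0$. Then

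$$\Psi\ge q+qu^2+kM(1-v)_+^2+\rho_0(kv-s't)_+^2/s'.$$

With $\zeta=s'/s_0$, we have the identity

$$(kv-s't)/k+(1-\zeta)(1-v)-\zeta\varepsilon u=1-\zeta\varepsilon.$$

The Cauchy–Schwarz inequality now gives

$$(1-\varepsilon)^2\le\Psi\Big(\frac{s'}{\rho_0k^2}+\frac1{kM}+\frac{\zeta^2\varepsilon^2}q\Big)\le\frac{\Psi s'}{\rho_0k^2}\Big(1+\varepsilon+\frac{\varepsilon\rho_0s'}{\sigma^2k}\Big).\tag{13}$$

The last bracket is at most $10/\varepsilon$. Using (13) for $s\le s_0$, and $\Psi\ge q\ge\varepsilon k$ for $s>s_0$, we obtain

$$\Psi\ge\frac{\varepsilon^3\rho_0k^2}{20\max(s,k)}.\tag{14}$$

For $s'=m$, the bracket is $1+O(\varepsilon)$. By homogeneity, every $w$ with at most $m$ nonzero entries satisfies $\Psi\ge(1-O(\varepsilon))\rho_0kh_+^2$. Adding $kM(c_3-h)_+^2$ and minimizing over $h$ gives

$$F_0(w)\ge(1-O(\varepsilon))\rho_0k.\tag{15}$$

*Step 5: almost no set reveals $T$.* Return to the rescaled minimizer of Step 3, and let $j=|S\cap T|$. Since $\Psi\ge\rho_0s(\nu-t)_+^2$ and $\Psi\ge\rho_0|V|(-t)_+^2$,

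$$\rho_0\sum_{i\in T}(w_i-t)_+\le\sqrt{\rho_0\Psi}\,\Big(\frac j{\sqrt s}+\frac k{\sqrt{|V|}}\Big),$$

where the first fraction is zero if $s=0$. So (11) holds if both $j^2/s$ and $k^2/|V|$ are at most $\varepsilon^2\Psi/(16\rho_0)$.

Put $K_1=16/\varepsilon^3$ and $\delta=\varepsilon^5/320$. The bound on $k^2/|V|$ holds because $\Psi\ge\varepsilon k$ and $|V|\ge K_1\rho k$. The bound on $j^2/s$ holds for the same reason if $s\ge K_1\rho k$. It also holds if $j\le\delta k$, by (14), since then $j^2/s\le\delta k^2/\max(s,k)$.

Thus (10) can fail only if $s<K_1\rho k$ and $j>\delta k$. For fixed $S$ and uniform $T$, this has probability at most

$$\binom k{\lceil\delta k\rceil}\Big(\frac{K_1\rho k}{|V|}\Big)^{\lceil\delta k\rceil}\le\Big(\frac{K\rho m}{ed}\Big)^{\delta m/2},$$

provided $K\ge2e^2K_1/\delta$.

Take $c\le\delta/2$, and simulate the wrapper with the answers of $F_0$, as in Theorem 3. For large $m$, a union bound shows that, with probability at least $2/3$, (10) holds at every training and at the output. By (15) and Step 2, the output then has ideal ratio at least $(1-O(\varepsilon))\rho$. By averaging, some fixed $T$ attains this probability.

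*Step 6: realization.* Substitute $\theta=c_3(b-1)/(2c_4)$, so that $\theta\ge0$ becomes $b\ge1$. The last term of (9) takes the form $(\ell_0^\top w+\kappa_0(1+b))_+^2$ with $\kappa_0\ge1$. Every other loss term takes the form $(\ell_j^\top w+\kappa_j(1-b))_+^2$ with $\kappa_j\ge0$.

Multiplying the examples by a constant and $\tau$ by its square preserves $\rho$, the gap, all ratios and the precision. We may therefore take $\tau$ to be a large integer. Put $r_j=\lfloor\tau\kappa_j^2\rfloor+1$ and $\tilde\kappa_j=\sqrt{r_j/\tau}$, so that $0<\tilde\kappa_j-\kappa_j\le\tau^{-1/2}$. The data consist of

- $r_0$ negative copies of $\ell_0/\tilde\kappa_0$,
- $r_j$ positive copies of $-\ell_j/\tilde\kappa_j$ for each $j\ne0$, and
- $\tau^2$ positive copies of the zero vector.

The SVM objective is then (9), with $\tilde\kappa_j$ in place of $\kappa_j$ and the penalty $\tau(1-b)_+^2$ in place of the constraint $b\ge1$. For fixed $\varepsilon$ and $\rho$, and large $m$,

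$$\|\mathbf x_i\|^2/\tau=\sum_j\ell_{j,i}^2\le\rho_0+O_{\varepsilon,\rho}\big(d/m^2+1/m\big)\le\rho.$$

Let $P$ denote quantities bounded by a polynomial in $d$, uniformly in $S$, $T$ and $\tau$. Both objectives are at most $P$ at $(w,b)=(0,1)$. At either optimum we therefore have $\|w\|\le P$ and $1-P\tau^{-1/2}\le b\le P$.

Exchanging $\kappa_j$ with $\tilde\kappa_j$, and replacing $b$ by $\max(b,1)$, changes each positive part $\xi_j$ by at most $P\tau^{-1/2}$. The two optimal values hence differ by at most $P\tau^{-1/2}$. For the same reason, the modified SVM solution is $P\tau^{-1/2}$-optimal for the ideal problem.

Written with slack variables, the ideal problem minimizes $\|(w,\xi)\|^2$ over a convex set. The two pairs $(w,\xi)$ are thus within $P\tau^{-1/4}$ of each other. In both problems the scores equal $-\sum_j\xi_j\ell_j$, so they also differ by at most $P\tau^{-1/4}$.

Choose $\tau$, polynomial in $d$ and $1/\eta$, so that these errors are below $\min(\eta,\gamma)/4$. The ideal answers are then valid answers of precision $\eta$. The true gap is at least $1/(4\gamma^2)$, which is at least $c\rho$ after decreasing $c$ if necessary. The ratio of Step 5 changes by a factor $1+O(1/k)$. ∎

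**Remark** Theorem 3 allows exact answers, whereas Theorem 6 needs $\eta>0$. We do not know whether Theorem 6 holds for answers of infinite precision.

## 4. Conclusion

For the hinge loss and a gap of at least four, we have determined how many trainings are needed to reproduce an exact MKL solution, up to constants in the exponent and a polynomial factor. The gap and the range of the kernel weights enter only through their product. With binary weights and a fixed gap, every search needs a fixed power of the number of subsets in the worst case, whether it is monotonic or not.

For the squared hinge loss, in the range of Theorem 6, forward selection is already a nearly optimal wrapper for large $\rho$ until the gap reaches order $\rho$. In both settings, the worst-case advantage of MKL comes from its fractional kernel weights. It remains open whether a comparable separation occurs for natural random data.

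## References

Basu, A., Jiang, H., Kerger, P., & Molinaro, M. (2025). Information complexity of mixed-integer convex optimization. *Math. Program.*, 210, 3–45.

Bertsimas, D., Pauphilet, J., & Van Parys, B. (2021). Sparse classification: a scalable discrete optimization perspective. *Mach. Learn.*, 110.

Cover, T. M., & Van Campenhout, J. M. (1977). On the possible orderings in the measurement selection problem. *IEEE Trans. Syst. Man Cybern.*, 7, 657–661.

Guyon, I., Weston, J., Barnhill, S., & Vapnik, V. (2002). Gene selection for cancer classification using support vector machines. *Mach. Learn.*, 46, 389–422.

Hijazi, H., Bonami, P., & Ouorou, A. (2014). An outer-inner approximation for separable mixed-integer nonlinear programs. *INFORMS J. Comput.*, 26, 31–44.

Karger, D. R. (1993). Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. *Proc. ACM-SIAM Symp. Discrete Algorithms*.

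Kohavi, R., & John, G. H. (1997). Wrappers for feature subset selection. *Artif. Intell.*, 97, 273–324.

Liu, J., Fujimaki, R., & Ye, J. (2014). Forward-backward greedy algorithms for general convex smooth functions over a cardinality constraint. *Proc. Int. Conf. Mach. Learn.*

Nemhauser, G. L., & Wolsey, L. A. (1978). Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 3, 177–188.

Nemhauser, G. L., Wolsey, L. A., & Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 14, 265–294.

Pilanci, M., Wainwright, M. J., & El Ghaoui, L. (2015). Sparse learning via Boolean relaxations. *Math. Program.*, 151, 63–87.

Pudil, P., Novovičová, J., & Kittler, J. (1994). Floating search methods in feature selection. *Pattern Recognit. Lett.*, 15, 1119–1125.

Shalev-Shwartz, S., Srebro, N., & Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20, 2807–2832.

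Somol, P., & Pudil, P. (2000). Oscillating search algorithms for feature selection. *Proc. Int. Conf. Pattern Recognit.*

Xie, W., & Deng, X. (2020). Scalable algorithms for the sparse ridge regression. *SIAM J. Optim.*, 30.

Xu, Z., Jin, R., Ye, J., Lyu, M. R., & King, I. (2009). Non-monotonic feature selection. *Proc. Int. Conf. Mach. Learn.*
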